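\documentclass[journal, onecolumn, draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Step}{Step}

\begin{document}

\title{Optimal Tracking for Every Loss Profile\\ in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic regret against combinations of $M$ experts with arbitrary real losses. The standard tuning-free guarantee measures each round by the range of its losses, and it is tight only for the least favorable sequences. We measure a round by its profile, i.e., the ranges that remain as more and more extreme losses are discarded. For every sequence of profiles and every path length, we determine up to an absolute constant the min-max regret of a learner that is told both in advance. We then give one algorithm, told nothing but $M$, whose regret is always within a factor $O(\alpha(M))$ of this value, where $\alpha$ is the inverse Ackermann function. We prove that every algorithm loses a factor $\Omega(\alpha(M))$, even against a fixed expert. The same algorithm is within an absolute constant of the best profile-based guarantee that ignores the order of the rounds between switches. It therefore keeps the known worst-case rate, while adapting to sparsity, to every $\ell^\beta$-norm and to heavy tails.
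\end{abstract}

\section{Introduction}\label{sec:intro}
In prediction with expert advice \cite{cbl}, a learner repeatedly weights $M$ experts and then observes their losses. When the best expert changes over time, the learner is compared with a sequence of weight vectors. The resulting dynamic regret $R_T$ depends on the total variation $P_T$ of this sequence and on the size of the losses. Neither is usually known beforehand.

Gokcesu and Kozat \cite{gk} gave an algorithm, UTEW, that needs no such knowledge and guarantees
\begin{equation}\label{eq:old}
R_T=O\Big(\sqrt{\lfloor 1+P_T\rfloor\log M}\;L_T^{(\infty,2)}\Big),
\end{equation}
where $(L_T^{(\infty,2)})^2$ is the sum of the squared half-ranges of the loss vectors. Their matching lower bound uses a special sequence. Its squared ranges split evenly over time, and in each round a constant fraction of the experts lies at either end of the range. For other sequences, \eqref{eq:old} can be far from optimal. It charges the same for a round in which one expert deviates from the others as for a round in which half of them do.

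The state of the art refines such bounds one feature at a time. For bounded losses, Pasteris et al.\ \cite{reset} obtain the optimal switching regret on all segmentations at once, as a function of the segment lengths. For Euclidean domains, Aggarwal \cite{aggarwal} obtains the optimal dynamic regret under heavy-tailed noise, up to a constant that depends on the moment order. For a fixed competitor, Kwon and Perchet \cite{kp} replace $\log M$ by $\log s$ when the gains are $s$-sparse, and Bhaskara et al.\ \cite{hints} adapt to all $\ell^\beta$-norms with $\beta\ge2$, at a cost that grows with the dimension. Second-order bounds \cite{cms,adahedge,clw} are of a different kind, since they depend on the weights of the learner or of the competitor. To our knowledge, the optimal regret was not known when the scale and the concentration of the losses both vary arbitrarily over time, even for a fixed competitor. Nor was it known whether one algorithm can attain it. We answer both questions.

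\subsection{Contributions}
\begin{itemize}
\item For every loss profile and path budget $P$, we show that the min-max regret of a learner that knows both is of the order of an explicit quantity $\Gamma_S$, where $S=\lfloor1+P\rfloor$.
\item We give a scale-free and translation-free algorithm whose only input is $M$. For every horizon and competitor, with $S=\lfloor1+P_T\rfloor$, it guarantees
\[
R_T\le C\min\{\alpha(M)\,\Gamma_S,\ \Gb_S\},\qquad\text{where}\quad\Gamma_S\le\Gb_S\le\sqrt{S\log_2M}\,L_T^{(\infty,2)}.
\]
Here, $\Gb_S$ is the order-free version of $\Gamma_S$. A corresponding bound holds on every segmentation.
\item We prove that the factor $\alpha(M)$ is necessary. Hence, the price of not knowing the profile is $\Theta(\alpha(M))$.
\item We derive a two-parameter family of bounds that hold simultaneously and include \eqref{eq:old} as one member.
\end{itemize}

\subsection{Outline}
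Section \ref{sec:problem} defines the problem and the profiles. Section \ref{sec:lower} gives the lower bounds. Sections \ref{sec:level} and \ref{sec:nested} construct the base learners. Section \ref{sec:universal} turns them into a tracking algorithm and states the main theorem. Section \ref{sec:apps} gives applications, and Section \ref{sec:conclusion} concludes. Longer proofs are deferred to the appendices.

\section{Problem Description}\label{sec:problem}
Let $M\ge2$, $J=\lfloor\log_2M\rfloor$, and let $\Delta$ be the probability simplex in $\mathbb R^M$. In round $t$, the learner picks $p_t\in\Delta$ and then observes $l_t\in\mathbb R^M$. For a competitor $p_1^*,\ldots,p_T^*\in\Delta$, let
\[
R_T=\sum_{t=1}^Tl_t^\top(p_t-p_t^*),\qquad P_T=\frac12\sum_{t=1}^{T-1}\|p_{t+1}^*-p_t^*\|_1 .
\]
Convex losses reduce to this case by linearization. We take learners to be deterministic, since a random $p_t$ can be replaced by its mean.

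The regret on an interval $I$ of rounds is $R(I)=\max_{u\in\Delta}\sum_{t\in I}l_t^\top(p_t-u)$. A \emph{segmentation} $\cI$ is a partition of $[1,T]$ into intervals. For any function $\cB$ of intervals, we write
\[
\cB(\cI)=\sum_{I\in\cI}\cB(I),\qquad \cB_S=\max_{|\cI|\le S}\cB(\cI).
\]
In particular, $R(\cI)$ is the switching regret on $\cI$. The symbol $R_T$ always denotes the dynamic regret.

\subsection{Some Definitions}
\begin{definition}[Profile]
Sort the entries of $l_t$ as $l_{t,(1)}\le\dots\le l_{t,(M)}$. The profile of the losses is the array
\[
a_{t,j}=\tfrac12\big(l_{t,(M+1-2^{j-1})}-l_{t,(2^{j-1})}\big),\qquad 1\le j\le J.
\]
\end{definition}
Thus, $a_{t,1}\ge\dots\ge a_{t,J}\ge0$, and $a_{t,1}$ is the half-range used in \eqref{eq:old}. We call any array with such rows a profile. For an array $x$ and a set $I$ of rounds, let $\|x_{I,j}\|=(\sum_{t\in I}x_{t,j}^2)^{1/2}$. Let $L(I)=\|a_{I,1}\|$, so that $L([1,T])=L_T^{(\infty,2)}$.

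\begin{definition}[Informed Value]
For a profile $a$ and $P\ge0$, $\cV(a,P)$ is the min-max value of $R_T$ when the losses have profile at most $a$ entrywise, $P_T\le P$, and the learner knows $T$, $a$ and $P$.
\end{definition}

\begin{definition}[Profile Complexities]
For a non-negative array $x$ with $n$ columns and an interval $I$, let
\[
\Gamma(x;I)=\max\sum_{j=1}^n\|x_{I_j,j}\|,
\]
where the maximum is over partitions of $I$ into possibly empty intervals $I_n,I_{n-1},\ldots,I_1$, in this order of time. Let $\Gb(x;I)$ be the same maximum over partitions into $n$ arbitrary sets. We omit $x$ when $x=a$.
\end{definition}
Equivalently, $\Gb(I)$ is the largest value of $\Gamma(I)$ over all reorderings of the rounds in $I$.

\begin{lemma}[Basic Properties]\label{lem:basic}
Both $\Gamma$ and $\Gb$ are monotone and subadditive, in the array and in the interval, and
\[
L(I)\le\Gamma(I)\le\Gb(I)\le\sqrt J\,L(I).
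\]
If $x_{t,j}\le a_{t,\lceil j/\kappa\rceil}$ for all $t,j$ and an integer $\kappa$, then $\Gamma(x;I)\le\kappa\Gamma(I)$ and $\Gb(x;I)\le\kappa\Gb(I)$.
\end{lemma}
\begin{proof}
The first claims follow from the triangle inequality, the choice $I_1=I$, and the Cauchy--Schwarz inequality. For the last, split the columns into residue classes modulo $\kappa$. The map $j\mapsto\lceil j/\kappa\rceil$ is strictly increasing on each class, so each class contributes at most $\Gamma(I)$, respectively $\Gb(I)$.
\end{proof}

\begin{definition}[Inverse Ackermann Function]
Let $A_0(i)=i+1$ for $i\ge0$. For $k,i\ge1$, let $A_k(0)=1$ and $A_k(i)=A_{k-1}(2A_k(i-1))$. We use the version $\alpha(M)=\min\{k:A_k(1)>M\}$.
\end{definition}
By induction, $A_k(i)$ is increasing in $i$ and non-decreasing in $k$, and $A_k(i)\ge2A_k(i-1)+1$ for $k,i\ge1$. We have $A_1(i)=2^{i+1}-1$, $A_3(1)=32767$ and $\alpha(M)\ge1$.

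\section{Adversarial Lower Bounds}\label{sec:lower}
The first bound holds even when the profile is known. It refines the construction in \cite{gk}, which plays one two-expert game for each bit of the index of an expert.

\begin{theorem}[Lower Bound for Every Profile]\label{thm:lower}
For every profile $a$, segmentation $\cI$ and learner, some losses with profile at most $a$ give $R(\cI)\ge\Gamma(\cI)/\sqrt2$. Consequently, $\cV(a,P)\ge\Gamma_{\lfloor1+P\rfloor}/\sqrt2$.
\end{theorem}

Applying the theorem to the worst ordering of each segment gives the following.

\begin{corollary}[Order-Free Lower Bound]\label{cor:orderfree}
Suppose that a learner guarantees $R(\cI)\le f(a)$, where $f$ is non-decreasing in the profile and invariant under reordering the rounds within each segment. Then $f(a)\ge\Gb(\cI)/\sqrt2$ for every $a$.
\end{corollary}

The second bound shows that a learner that does not know the profile cannot stay within a constant factor of $\Gamma$.

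\begin{theorem}[Lower Bound for Unknown Profiles]\label{thm:ack}
Let $\alpha(M)\ge5$. There is a horizon $T$ such that, for every learner, some losses in $[-1,1]^M$ satisfy
\[
\Gamma([1,T])\le3\qquad\text{and}\qquad R([1,T])\ge\frac{\alpha(M)-4}{4}.
\]
\end{theorem}

The adversary rewards a small set of experts in tiny increments, which barely affects $\Gamma$. Once the learner trusts this set, the adversary penalizes it in a single round. The sets grow so quickly that $\Gamma$, which visits the columns in decreasing order, collects only a constant from all the penalties.

\section{Mirror Descent with Level-Wise Rates}\label{sec:level}
For a differentiable convex function $\Psi$, let $D_\Psi(q,p)=\Psi(q)-\Psi(p)-\nabla\Psi(p)^\top(q-p)$. We use the centered mirror descent update of Jacobsen and Cutkosky \cite{jc},
\[
\Step(p,l;\Psi,\Psi')=\arg\min_{q\in\Delta}\big\{\Psi'(q)+(l-\nabla\Psi(p))^\top q\big\},
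\]
where ties are broken by least Euclidean norm. We call $\Psi$ \emph{$Z$-bounded} if its values and partial derivatives on $\Delta$ lie in $[0,Z]$. Bounded derivatives serve the same purpose here as the truncation in \cite{hw,gk}.

\begin{lemma}[Interval Regret]\label{lem:md}
Let $\Psi_0=0$, and let $\Psi_t$ be convex and $Z_t$-bounded, with $Z_t$ non-decreasing. Let $p_1$ be uniform and $p_{t+1}=\Step(p_t,l_t;\Psi_{t-1},\Psi_t)$. Suppose that, for all $t$ and $p,q\in\Delta$,
\begin{equation}\label{eq:pay}
l_t^\top(p-q)\le D_{\Psi_{t-1}}(q,p)+\Psi_t(q)-\Psi_{t-1}(q).
\end{equation}
Then $R(I)\le2Z_t$ for every interval $I\subseteq[1,t]$.
\end{lemma}

Note that $\Psi_t$ may depend on $l_t$. We give the resulting guarantee a name.

\begin{definition}[Certified Learner]
A learner is certified for $\cB$ if, when started in any round $s$, it computes after each round $t\ge s$ a number $Z_t\in[0,\cB([s,t])]$, non-decreasing in $t$, such that $R(I)\le2Z_t$ for all intervals $I\subseteq[s,t]$.
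\end{definition}

We first coarsen the profile. Let $\bar r=1+\lfloor\log_2J\rfloor$ and $n=2^{\bar r}-1\ge J$. For $1\le r\le\bar r$, put
\[
c_{t,r}=a_{t,2^{r-1}},\qquad b_{t,j}=c_{t,r}\quad\text{for }2^{r-1}\le j<2^r,
\]
and let $c_{t,\bar r+1}=b_{t,n+1}=0$. Then $b_{t,j}\le a_{t,\lceil j/2\rceil}$ for $j\le n$, and $b_{t,j}\ge a_{t,j}$ for $j\le J$.

Each level $j=1,\ldots,n$ has a regularizer that is curved only at weights below $y_j=4^{1-j}$:
\[
\phi_j(x)=\int_0^x\min\{1,v/y_j\}\,dv,\qquad\psi_j(p)=\sum_{m=1}^M\phi_j(p_m).
\]
Set $\phi_0=\psi_0=0$. The $\psi_j$ are convex, $1$-bounded and non-decreasing in $j$. Hence, the functions $\chi_j=\psi_j-\psi_{j-1}$ are non-negative, and their sum is at most $1$. Finally, let $W_r=\psi_{2^r-1}$ for $0\le r\le\bar r$, and $W_r\equiv1$ for $r>\bar r$.

All our learners rest on the next inequality, in which we drop the index $t$.

\begin{lemma}[One-Round Bound]\label{lem:one}
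Let $l$ have profile at most $a$, and let $\lambda_j,\delta_j\ge0$ satisfy $\delta_j(\delta_j+\lambda_j)=b_j^2$ for $j\le n$. For all $p,q\in\Delta$,
\[
l^\top(p-q)\le44X+\min\{22Y,\,2Y'\},
\]
where
\begin{gather*}
X=\sum_{j=1}^n\Big(\lambda_jD_{\psi_j}(q,p)+\delta_j\big(\chi_j(q)+2^{-j}\big)\Big),\\
Y=\sum_{j=1}^n\delta_j\chi_j(p),\qquad Y'=\sum_{r=1}^{\bar r}(c_r-c_{r+1})\big(W_r(p)-W_r(q)\big)_+.
\end{gather*}
\end{lemma}

Our first learner tunes one rate per level, in the spirit of AdaHedge \cite{adahedge}, but charges each round to a single level. Start with $\lambda_{1,j}=0$. After round $t$, let $\delta_{t,j}\ge0$ solve $\delta_{t,j}(\delta_{t,j}+\lambda_{t,j})=b_{t,j}^2$. For the first $j$ that maximizes $\delta_{t,j}$, set $\lambda_{t+1,j}=\lambda_{t,j}+\delta_{t,j}$, and leave the other rates unchanged.

\begin{theorem}[Level-Wise Learner]\label{thm:level}
The update of Lemma \ref{lem:md} with $\Psi_t=\sum_j\lambda_{t+1,j}(44\psi_j+110)$ is certified for $436\,\Gb$.
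\end{theorem}

This learner cannot exploit the order of the rounds. We address that next.

\section{Mirror Descent with Nested Blocks}\label{sec:nested}
\subsection{Fronts}
To approach $\Gamma$, we allow the rate of a level to shrink when higher levels grow. The rates become the gaps of a monotone sequence. Its recursion resembles the upwind scheme for longest chains in \cite{ceh}.

\begin{definition}[Front]
A front has inputs $x_{t,i}\ge0$ and integer multiplicities $N_i\ge1$, for $1\le i\le d$. With $F_{0,i}=F_{t,d+1}=0$, let $\lambda_{t,i}=F_{t-1,i}-F_{t-1,i+1}$. Define $\delta_{t,i}\ge0$ and $F_{t,i}$ by
\[
\delta_{t,i}\big(\delta_{t,i}+\lambda_{t,i}/N_i\big)=x_{t,i}^2,\qquad F_{t,i}=\max\{F_{t-1,i}+\delta_{t,i},\ F_{t,i+1}\}.
\]
\end{definition}

\begin{lemma}[Front Height]\label{lem:front}
Suppose that $x_{t,i}=a_{t,s_i}$ and $N_1+\dots+N_i\le\kappa s_i$ for all $i$, where $\kappa$ is an integer. Then $F_{t,1}\le8\kappa\,\Gamma([1,t])$.
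\end{lemma}

Given convex, $2$-bounded functions $0=G_0\le G_1\le\dots\le G_d\le1$, a front defines the regularizer
\[
\Phi_t=\sum_{i=1}^d\Big((F_{t,i}-F_{t,i+1})G_i+2^{-i}F_{t,i}\Big)=\sum_{i=1}^dF_{t,i}\big(G_i-G_{i-1}+2^{-i}\big).
\]
By the first form, $\Phi_t$ is convex and $2F_{t,1}$-bounded. The two forms also give
\begin{equation}\label{eq:front}
D_{\Phi_{t-1}}=\sum_i\lambda_{t,i}D_{G_i},\qquad\Phi_t-\Phi_{t-1}\ge\sum_i\delta_{t,i}\big(G_i-G_{i-1}+2^{-i}\big).
\end{equation}
Let $\Phi^{(0)}$ correspond to $d=n$, $x=b$, $N_j=1$ and $G_j=\psi_j$. Lemma \ref{lem:front} with $\kappa=2$ gives $F_{t,1}^{(0)}\le16\,\Gamma([1,t])$.

By \eqref{eq:front}, $\Phi^{(0)}$ pays for the term $X$ in Lemma \ref{lem:one}. A learner that knows the profile can also pay for $Y$, by applying half of the increase before it plays.

\begin{lemma}[Informed Learner]\label{lem:informed}
Suppose that the losses have profile at most $a$, and that row $t$ of $a$ is revealed before round $t$. Then some learner is certified for $2816\,\Gamma$.
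\end{lemma}

\subsection{Unknown Profiles}
Without this knowledge, we pay for $Y'$ instead. This term measures the mass that moves from large weights to small ones, possibly across many levels. We cover such moves by a few layers of nested blocks, a device known from range query data structures \cite{yao,as}.

The blocks of layer $k\ge0$ are $B_{k,i}=\{r:A_k(i-1)\le r<A_k(i)\}$, for $i\ge1$. Layer $0$ consists of singletons. For $k\ge1$, every value of $A_k$ is a value of $A_{k-1}$. Hence, $B_{k,i}$ is a union of $n_{k,i}\le2A_k(i-1)$ blocks of layer $k-1$, which we call its children.

For each $k=1,\ldots,\alpha(M)$, let $\Phi^{(k)}$ correspond to the front indexed by those $i$ with $\min B_{k,i}\le\bar r$, where
\[
x_{t,i}=c_{t,\min B_{k,i}},\qquad N_i=2^in_{k,i},\qquad G_i=\frac12W_{\max B_{k,i}}+\frac1{2n_{k,i}}\sum_{B\text{ child of }B_{k,i}}W_{\max B}^2 .
\]
The $W_r$ are convex, $1$-bounded and non-decreasing in $r$, so these $G_i$ meet the requirements above.

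\begin{theorem}[Nested Learner]\label{thm:nested}
The update of Lemma \ref{lem:md} with $\Psi_t=44\Phi_t^{(0)}+4\sum_{k=1}^{\alpha(M)}\Phi_t^{(k)}$ is certified for $2176\,\alpha(M)\,\Gamma$.
\end{theorem}

\section{Universal Competition}\label{sec:universal}
\subsection{Restarts at All Scales}
A certified learner bounds the regret on an interval by the complexity of its whole run. To pay only for the interval itself, we run copies that restart at different values of their certificates. We combine them by a chain of two-expert mixers, as in \cite{dm,gk,reset}. The procedure is given in Fig.~\ref{fig:track}.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE Run copy $0$ of the learner from round $1$, without restarts. With $Z_t$ its certificate, let $H_t=Z_t+L([1,t])$ and $H_0=0$.
\STATE Divide time into epochs. An epoch that starts in round $t_0$ has $h=2H_{t_0-1}$, and it closes with the first round $t$ in which $H_t>h$. If $h=0$, follow copy $0$. Otherwise, set $h_d=4^{-d}h$ and proceed as below.
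\FOR{the rounds $\tau=1,2,\ldots$ of the epoch}
\STATE If $\tau=2^d$ for an integer $d$, set $\theta^d=1/2$. If also $d\ge1$, start copy $d$.
\STATE Let $\bar d=\lfloor\log_2\tau\rfloor$, let $w^d$ be the decision of copy $d$, and let $z^{\bar d+1}$ be uniform.
\STATE Set $z^d=\theta^dw^d+(1-\theta^d)z^{d+1}$ for $d=\bar d,\ldots,0$. Play $z^0$ and observe $l$.
\STATE Replace each $\theta^d$ by the projection of $\theta^d-l^\top(w^d-z^{d+1})/h_d$ onto $[0,1]$.
\STATE Update all copies. Restart each copy $d\ge1$ whose certificate exceeds $h_d$.
\ENDFOR
\STATE When the epoch closes, discard all mixers and all copies except copy $0$.
\end{algorithmic}
\caption{Procedure Track, applied to a certified learner.}\label{fig:track}
\end{figure}

\begin{lemma}[All Segmentations]\label{lem:track}
Let $\cB\ge L$ be monotone and subadditive in the interval. Applied to a learner certified for $\cB$, Track satisfies $R(\cI)\le440\,\cB(\cI)$ for every $T$ and every segmentation $\cI$.
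\end{lemma}

We pass from switches to path length by a standard coupling, see \cite{bb} and the related reduction in \cite{wang}.

\begin{lemma}[All Path Lengths]\label{lem:path}
If $\cB\ge0$ is monotone and $R(\cI)\le\cB(\cI)$ for all $\cI$, then $R_T\le2\cB_{\lfloor1+P_T\rfloor}$ for every competitor.
\end{lemma}

Theorem \ref{thm:lower} and Lemmas \ref{lem:informed}, \ref{lem:track} and \ref{lem:path} now determine the benchmark.

\begin{corollary}[Min-Max Regret of Every Profile]\label{cor:value}
There is an absolute constant $C_0$ such that, for all $M$, $T$, $a$ and $P$,
\[
\Gamma_{\lfloor1+P\rfloor}/\sqrt2\le\cV(a,P)\le C_0\,\Gamma_{\lfloor1+P\rfloor}.
\]
\end{corollary}

\subsection{The Final Algorithm}
Algorithm UPT (Universal Profile Tracking) applies Track to the learners of Theorems \ref{thm:level} and \ref{thm:nested}, which gives decisions $v_t$ and $v_t'$. It plays $\theta_tv_t+(1-\theta_t)v_t'$, with $\theta_1=1/2$. With $g_t=l_t^\top(v_t-v_t')$ and $0/0=0$, the weight $\theta_{t+1}$ is the projection of $\theta_t-g_t/(\sum_{\tau\le t}g_\tau^2)^{1/2}$ onto $[0,1]$.

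\begin{theorem}[UPT Regret]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $M$, all $T$ and all real losses. For every competitor, with $S=\lfloor1+P_T\rfloor$, and for every segmentation $\cI$, UPT satisfies
\[
R_T\le C\min\big\{\alpha(M)\,\Gamma_S,\ \Gb_S\big\},\qquad R(\cI)\le C\min\big\{\alpha(M)\,\Gamma(\cI),\ \Gb(\cI)\big\}.
\]
\end{theorem}

\begin{corollary}[Price of Universality]\label{cor:price}
Let $\pi(M)$ be the infimum of all $c$ for which some algorithm, knowing only $M$, guarantees $R_T\le c\,\cV(a,P_T)$ for all losses and competitors, where $a$ is the realized profile. Then $\pi(M)=\Theta(\alpha(M))$, and UPT attains this order.
\end{corollary}
\begin{proof}
Theorems \ref{thm:main} and \ref{thm:lower} give $\pi(M)\le\sqrt2C\alpha(M)$. We have $\pi(M)\ge1$, since $\cV$ is a min-max value and is monotone in $a$. Theorem \ref{thm:ack} and Corollary \ref{cor:value} give $\pi(M)\ge(\alpha(M)-4)/(12C_0)$.
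\end{proof}

\begin{remark}[Complexity and Constants]
The decisions of UPT do not change if all losses are multiplied by a positive constant, or if each $l_t$ is shifted by its own constant. Like UTEW, it runs $O(\log t)$ learners in round $t$. Each update is a smooth convex minimization over $\Delta$, which we assume is solved exactly. The proofs give $C\le2\cdot10^6$. This is unoptimized and much larger than the constant in \cite{gk}, so our improvement concerns the order of the regret.
\end{remark}

\section{Sparse and Heavy-Tailed Losses}\label{sec:apps}
For $\beta\in[1,\infty]$ and $\rho\in[1,2]$, let $U_t=\min_{\mu\in\mathbb R}\|l_t-\mu\mathbf1\|_\beta$ and $L_T^{(\beta,\rho)}=(\sum_{t\le T}U_t^\rho)^{1/\rho}$.

\begin{corollary}[All Norms]\label{cor:norms}
Simultaneously for all such $\beta$ and $\rho$, UPT satisfies
\[
R_T\le C\big(\lfloor1+P_T\rfloor\min\{\beta,\log_2M\}\big)^{1-1/\rho}L_T^{(\beta,\rho)}.
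\]
If in each round all but at most $s\ge1$ experts have the same loss, then $R_T\le C\sqrt{\lfloor1+P_T\rfloor\log_2(2s)}\,L_T^{(\infty,2)}$.
\end{corollary}
\begin{proof}
Pair the $2^{j-1}$ smallest losses with the $2^{j-1}$ largest. Each pair differs by at least $2a_{t,j}$, so convexity gives $a_{t,j}\le2^{-j/\beta}U_t$. Hence, $\|a_{I,j}\|\le2^{-j/\beta}(\sum_{t\in I}U_t^\rho)^{1/\rho}$ for every set $I$. Apply H\"older's inequality over the segments and columns in $\Gb_S$. The conjugate exponent of $\rho$ is at least $2$, and $\sum_{j\le J}4^{-j/\beta}\le\min\{\beta,J\}$, which proves the first claim. For the second, only the first $\log_2(2s)$ columns of $a$ can be non-zero, and we apply the Cauchy--Schwarz inequality.
\end{proof}

The choice $(\beta,\rho)=(\infty,2)$ gives \eqref{eq:old}. For bounded $s$, we gain a factor of order $\sqrt{\log M}$. When a bounded number of rounds carries most of $\sum_ta_{t,1}$, the choice $(\infty,1)$ gains a factor of order $\sqrt{\lfloor1+P_T\rfloor\log M}$. For random losses, Jensen's inequality turns the corollary into an expected regret bound that needs only $\rho$-th moments.

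\begin{remark}[The Order Matters]
Consider phases $r=1,\ldots,\bar r$, where phase $r$ has $2^{r-1}$ rounds with $a_{t,j}=2^{1-r}$ for $j\le2^{r-1}$ and $a_{t,j}=0$ otherwise. Giving each column in $(2^{r-2},2^{r-1}]$ one round of phase $r$ shows that $\Gb_1\ge\bar r/2$. An ordered partition that first collects a non-zero entry in phase $r_0$ has at most $2^{r_0-1}$ columns left. It therefore collects at most $2^{(r_0-r)/2}$ in each phase $r\ge r_0$, so $\Gamma_1<4$. Here, every order-free bound as in Corollary \ref{cor:orderfree} is $\Omega(\log\log M)$, while UPT has static regret $O(\alpha(M))$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the min-max dynamic regret for every loss profile and every path length, up to an absolute constant. A single algorithm attains all of these values within a factor $O(\alpha(M))$, and no algorithm achieves a factor of smaller order. These statements concern guarantees that are functions of the profile. Bounds that also use the signs of the losses \cite{kp}, or the weights of the learner or the competitor \cite{cms,clw}, can be smaller on particular sequences.

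\appendices

\section{Proofs of Section \ref{sec:lower}}
\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
For each $I\in\cI$, take a partition $I_J,\ldots,I_1$ that attains $\Gamma(I)$, and declare $2^J$ experts active. At the start of $I_j$, split the $2^j$ active experts into halves. In round $t\in I_j$, draw an independent uniform sign $\varepsilon_t$. Give loss $\varepsilon_ta_{t,j}$ to the first half, $-\varepsilon_ta_{t,j}$ to the second, and $0$ to all other experts. At the end of $I_j$, keep active the half with the smaller loss on $I_j$, breaking ties arbitrarily.

The profile of such a round is at most $a_{t,j}$ in columns $1,\ldots,j$ and zero in the others, so it is at most $a$. The expected loss of the learner is zero. The sharp Khintchine inequality \cite{szarek} states that $\mathbb E|\sum_t\varepsilon_tx_t|\ge(\sum_tx_t^2/2)^{1/2}$ for all real $x_t$. Hence, the last active expert has expected loss at most $-\Gamma(I)/\sqrt2$ on $I$. Summing over $I$ gives the first claim for some choice of signs. A competitor that is constant on each segment has $P_T\le|\cI|-1$, which gives the second.
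\end{proof}

\subsection{Proof of Theorem \ref{thm:ack}}
\begin{proof}
\emph{Construction.} Let $K=\lfloor(\alpha(M)-3)/2\rfloor\ge1$. The adversary keeps a pool $Q$, initially all experts, and a counter $s$, initially $2$. It plays $K$ phases. A phase sets $s\leftarrow4s$, fixes $N=s$ and $\epsilon=1/N$, and then performs $N$ steps.

A step chooses $Q'\subset Q$ with $|Q'|\ge s$, of a size specified below, and lasts at most $JK$ rounds. Experts outside $Q'$ get loss $0$.
\begin{itemize}
\item If $p_t$ puts mass less than $1/2$ on $Q'$, the experts in $Q'$ get loss $-\epsilon/(JK)$. We call this a \emph{drift}.
\item Otherwise, they get loss $2\epsilon$. We call this a \emph{hit}. It ends the step, and we set $Q\leftarrow Q\setminus Q'$ and $s\leftarrow|Q'|$.
\end{itemize}
After $JK$ drifts, the step ends with $Q\leftarrow Q'$. The counter never decreases.

\emph{Regret.} The drifts of a step give the learner a total loss of at least $-\epsilon/2$. With a hit, the learner loses at least $\epsilon$ more, while the new pool has loss $0$. Without a hit, the new pool has loss $-\epsilon$. In both cases, the regret to every expert of the new pool grows by at least $\epsilon/2$. The pools are nested, so the regret to any expert of the final pool is at least $K/2\ge(\alpha(M)-4)/4$.

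\emph{Complexity.} By subadditivity in the array, we may treat drifts and hits separately. The squared half-ranges of the drifts sum to at most $1/(JK)$ per phase. By Lemma \ref{lem:basic}, the drifts contribute at most $1$ to $\Gamma$.

A hit on $\sigma$ experts has $a_{t,j}\le\epsilon$ for all $j$, and $a_{t,j}=0$ for $j>\sigma$. Fix an ordered partition. Suppose that the first hit with a non-zero contribution is in phase $k_0$ and concerns $\sigma$ experts. All later rounds are then assigned to columns at most $\sigma$. The hits of phase $k_0$ contribute at most $N\epsilon=1$. A phase $k>k_0$ has $N\ge4^{k-k_0}\sigma$. By the Cauchy--Schwarz inequality, its hits contribute at most $\sqrt{\sigma N\epsilon^2}\le2^{k_0-k}$. So the hits contribute at most $2$ in total, and $\Gamma\le3$.

\emph{Pool sizes.} Say that a function $f$ with $f(s)\ge2s$ \emph{suffices} for a schedule of steps and phases if, from any counter $s\ge2$ and any pool of at least $f(s)$ experts, the schedule can be completed with a non-empty pool. In that case, $f\circ f\circ f$ suffices for one step followed by the same schedule. Indeed, choose $|Q'|=f(s)$. Without a hit, the pool has size $f(s)$ and the counter is $s$. With a hit, the counter is $f(s)$ and the pool has size at least $f(f(f(s)))-f(s)\ge f(f(s))$.

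The function $A_1$ suffices for zero phases. Suppose that $A_m$, with $m\ge1$, suffices for $k$ phases. A phase entered with counter $s$ has $4s$ steps. Hence, $A_m^{\circ81^s}(4s)$ experts suffice for $k+1$ phases, where $\circ$ denotes iteration. By induction, $i\le A_m^{\circ i}(1)\le A_{m+1}(i)$. Also, $A_3(s-1)\ge81^s$ for $s\ge2$, because $A_3(1)=32767$ and $A_3(i)\ge2^{A_3(i-1)}$. Therefore,
\[
A_m^{\circ81^s}(4s)\le A_{m+1}(81^s+4s)\le A_{m+1}\big(2A_{m+2}(s-1)\big)=A_{m+2}(s).
\]
Thus, $K$ phases need at most $A_{2K+1}(2)=A_{2K+2}(1)$ experts. This is at most $M$, since $2K+2<\alpha(M)$. Every phase has $N\le M$, so there are at most $T=MJK^2$ rounds. We pad with zero losses up to $T$.
\end{proof}

\section{Proofs of Section \ref{sec:level}}
\subsection{Proof of Lemma \ref{lem:md}}
\begin{proof}
Fix $u\in\Delta$ and let $E(\Psi,p)=\Psi(p)+\nabla\Psi(p)^\top(u-p)$. For $q=\Step(p,l;\Psi,\Psi')$, first-order optimality gives $l^\top(q-u)\le(\nabla\Psi'(q)-\nabla\Psi(p))^\top(u-q)$. This rearranges to
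\begin{equation}\label{eq:step}
l^\top(q-u)+D_\Psi(q,p)+\Psi'(q)-\Psi(q)\le E(\Psi',q)-E(\Psi,p).
\end{equation}
Together with \eqref{eq:pay}, we get $l_t^\top(p_t-u)\le E(\Psi_t,p_{t+1})-E(\Psi_{t-1},p_t)$. If $\Psi$ is convex and $Z$-bounded, then $-Z\le E(\Psi,p)\le\Psi(u)\le Z$. Summing over $I$ proves the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:one}}
\begin{proof}
If $\delta(\delta+\lambda)=x^2$ with $\delta,\lambda,x\ge0$, and if $0\le w\le z$ with $z>0$, then the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
xw\le\frac{\delta z}2+\frac{(\delta+\lambda)w^2}{2z}\le\delta z+\frac{\lambda w^2}{2z}.
\end{equation}
Let $D=\sum_j\lambda_jD_{\psi_j}(q,p)$ and $f=\sum_j(b_j-b_{j+1})\phi_j$. The function $f$ is convex and non-decreasing, and $f'\ge b_j$ on $[y_j,1]$.

\emph{From ranks to weights.} Let $\mu$ be a median of $l$. For $j\le J$, at most $2^j-2$ experts have $|l_m-\mu|>2a_j$. Number the experts in decreasing order of $|l_m-\mu|$, and let $g(m)=\max\{1,\lfloor\log_2m\rfloor\}$. Then $|l_m-\mu|\le2b_{g(m)}$, and at most $2^{j+1}$ experts have $g(m)=j$.

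Fix $m$, and write $g=g(m)$. Let $w'$ be the length of the part of the segment between $p_m$ and $q_m$ that lies in $[0,y_g]$. Since $\phi_g''=1/y_g$ there, $D_{\phi_g}(q_m,p_m)\ge w'^2/(2y_g)$. Using $f'\ge b_g$ on the rest of the segment, and \eqref{eq:amgm} with $z=y_g$, we get
\[
b_g|p_m-q_m|\le|f(p_m)-f(q_m)|+\delta_gy_g+\lambda_gD_{\phi_g}(q_m,p_m).
\]
As $l^\top(p-q)=(l-\mu\mathbf1)^\top(p-q)$, summing over $m$ gives
\begin{equation}\label{eq:rank}
l^\top(p-q)\le2\sum_m|f(p_m)-f(q_m)|+2D+16\sum_j2^{-j}\delta_j .
\end{equation}

\emph{One coordinate.} Let $w=|p_m-q_m|$ and $z=\max\{p_m,q_m\}$, where we may assume $z>0$. Let $k\le n$ be the largest index with $y_k\ge z$. Either $b_{k+1}=0$ or $z>y_k/4$, so
\[
f'(z)=\sum_{j\le k}(b_j-b_{j+1})\frac z{y_j}+b_{k+1}\le4\sum_{j\le k}b_j\frac z{y_j}.
\]
For $j\le k$, we have $D_{\phi_j}(q_m,p_m)=w^2/(2y_j)$ and $(\phi_j-\phi_{j-1})(z)\ge3z^2/(8y_j)$. Applying \eqref{eq:amgm} to each $b_jw$ yields
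\begin{equation}\label{eq:coord}
|f(p_m)-f(q_m)|\le wf'(z)\le\sum_{j=1}^n\Big(4\lambda_jD_{\phi_j}(q_m,p_m)+11\delta_j(\phi_j-\phi_{j-1})(z)\Big).
\end{equation}

\emph{Summation.} Summing \eqref{eq:coord} over all $m$ bounds $\sum_m|f(p_m)-f(q_m)|$ by $4D+11\sum_j\delta_j(\chi_j(p)+\chi_j(q))$. With \eqref{eq:rank}, this gives the bound $44X+22Y$. Alternatively, write
\[
\sum_m|f(p_m)-f(q_m)|=2\sum_{m:\,q_m>p_m}\big(f(q_m)-f(p_m)\big)+\sum_m\big(f(p_m)-f(q_m)\big).
\]
In the first sum on the right, $z=q_m$, so this sum is at most $4D+11\sum_j\delta_j\chi_j(q)$. The second sum equals $\sum_r(c_r-c_{r+1})(W_r(p)-W_r(q))\le Y'$. With \eqref{eq:rank}, this gives the bound $44X+2Y'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:level}}
\begin{proof}
Since $\sum_j\chi_j\le1$ and $\sum_j2^{-j}\le1$, we have $44X+22Y\le D_{\Psi_{t-1}}(q,p)+110\max_j\delta_{t,j}$. Hence, \eqref{eq:pay} holds, and Lemma \ref{lem:md} applies with $Z_t=154\sum_j\lambda_{t+1,j}$.

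Let $I_j$ be the set of rounds up to $t$ in which level $j$ is chosen. In such a round $\tau$, the square of its rate grows by $\delta_{\tau,j}(\delta_{\tau,j}+2\lambda_{\tau,j})\le2b_{\tau,j}^2$. So $\lambda_{t+1,j}\le\sqrt2\|b_{I_j,j}\|$. By Lemma \ref{lem:basic} with $\kappa=2$, $Z_t\le308\sqrt2\,\Gb([1,t])\le436\,\Gb([1,t])$.
\end{proof}

\section{Proofs of Section \ref{sec:nested}}
\subsection{Proof of Lemma \ref{lem:front}}
\begin{proof}
Fix $i$ and $t$, and drop the index $i$ from $N,x,\delta,\lambda$. We claim that there are $s\le t$ and at most $N$ disjoint intervals $I\subseteq(s,t]$ such that
\begin{equation}\label{eq:claim}
F_{t,i}\le F_{s,i+1}+8\sum_I\|x_I\|.
\end{equation}
For $0\le\tau\le t$, let $v_\tau=F_{t,i}-F_{\tau,i}$ and $h_\tau=F_{t,i}-F_{\tau,i+1}$. Both are non-increasing, $h_\tau\ge v_\tau\ge0$, and $h_0=v_0$. Let $s$ be the last $\tau$ with $h_\tau\le2v_\tau$. Then $F_{t,i}\le F_{s,i+1}+2v_s$, so we may assume $v_s>0$.

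For $\tau\in(s,t]$, we have $h_\tau>2v_\tau$, and hence $F_{\tau,i}>F_{\tau,i+1}$. It follows that $\delta_\tau=v_{\tau-1}-v_\tau$ and $\lambda_\tau+\delta_\tau=h_{\tau-1}-v_\tau\ge v_\tau$. Thus, $2(\lambda_\tau+\delta_\tau)\ge v_{\tau-1}$, and the equation that defines $\delta_\tau$ gives
\[
x_\tau\ge\delta_\tau,\qquad x_\tau^2\ge\frac{\delta_\tau v_{\tau-1}}{2N}.
\]
Let $s'$ be the first $\tau>s$ with $v_\tau\le v_s/2$, and let $\theta=v_s/(2N)$. On $(s,s']$, we have $x_\tau^2\ge\delta_\tau\theta/2$. Cut $(s,s']$ into intervals from the left, closing each as soon as its sum of $\delta_\tau$ reaches $\theta$. There are at most $N$ intervals, since $N$ closed ones already decrease $v$ by at least $v_s/2$.

Consider one such interval $I$, whose $\delta_\tau$ sum to $\sigma$. If $\sigma\le2\theta$, then $\|x_I\|^2\ge\sigma\theta/2\ge\sigma^2/4$. Otherwise, its last round has $x_\tau\ge\delta_\tau>\sigma/2$. In both cases, $\|x_I\|\ge\sigma/2$. Hence, $\sum_I\|x_I\|\ge v_s/4$, which proves \eqref{eq:claim}.

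Apply \eqref{eq:claim} to $F_{t,1}$, then to $F_{s,2}$, and so on. We obtain $F_{t,1}\le8\Gamma(\hat x;[1,t])$, where $\hat x$ repeats column $i$ of the inputs $N_i$ times. If column $j$ of $\hat x$ is a copy of column $i$, then $j\le\kappa s_i$, so $\hat x_{\tau,j}\le a_{\tau,\lceil j/\kappa\rceil}$. Lemma \ref{lem:basic} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:informed}}
\begin{proof}
Let $\Psi_t=88\Phi_t^{(0)}$ and $\widetilde\Psi_t=(\Psi_{t-1}+\Psi_t)/2$. Both are known before round $t$. From a uniform $q_0$, play $p_t=\Step(q_{t-1},0;\Psi_{t-1},\widetilde\Psi_t)$, and then set $q_t=\Step(p_t,l_t;\widetilde\Psi_t,\Psi_t)$. Evaluate $X$ and $Y$ at $(p,q)=(p_t,q_t)$. By \eqref{eq:front} and \eqref{eq:step},
\[
44Y\le E(\widetilde\Psi_t,p_t)-E(\Psi_{t-1},q_{t-1}),\qquad l_t^\top(q_t-u)+44X\le E(\Psi_t,q_t)-E(\widetilde\Psi_t,p_t).
\]
Adding these and using Lemma \ref{lem:one}, we get $l_t^\top(p_t-u)\le E(\Psi_t,q_t)-E(\Psi_{t-1},q_{t-1})$. We conclude as in Lemma \ref{lem:md}, with $Z_t=176F_{t,1}^{(0)}\le2816\,\Gamma([1,t])$.
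\end{proof}

\subsection{Proof of Theorem \ref{thm:nested}}
\begin{proof}
\emph{Condition \eqref{eq:pay}.} Fix $t,p,q$, and let $X_k=D_{\Phi_{t-1}^{(k)}}(q,p)+\Phi_t^{(k)}(q)-\Phi_{t-1}^{(k)}(q)$. Apply Lemma \ref{lem:one} with the $\lambda_j,\delta_j$ of front $0$. By \eqref{eq:front}, $X\le X_0$. It remains to show that $Y'\le2\sum_{k\ge1}X_k$.

Let $u_r=(W_r(p)-W_r(q))_+$. For $r\le r'$, the inequality $W_r\le W_{r'}$ implies
\begin{equation}\label{eq:flow}
u_r-u_{r'}\le\min\{u_r,\ W_{r'}(q)-W_r(q)\}.
\end{equation}
For a block $B$ of a layer $k\ge1$, define
\[
\nu_B=W_{\max B}(q)-W_{\min B-1}(q),\qquad w_B=\min\Big\{\nu_B,\ \max_{B'\text{ child of }B}u_{\max B'}\Big\}.
\]
Fix $r\le\bar r$, and let $e_k$ be the right end of the block of layer $k$ that contains $r$. Then $e_0=r$ and $e_{\alpha(M)}\ge M>\bar r$, so $u_{e_{\alpha(M)}}=0$. By \eqref{eq:flow}, $u_{e_{k-1}}-u_{e_k}\le w_B$ for the block $B\ni r$ of layer $k$. Sum over $k$, multiply by $c_r-c_{r+1}$, and sum over $r$. This gives
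\begin{equation}\label{eq:layers}
Y'\le\sum_{k=1}^{\alpha(M)}\ \sum_{i:\,\min B_{k,i}\le\bar r}c_{\min B_{k,i}}\,w_{B_{k,i}}.
\end{equation}
Now fix $B=B_{k,i}$, and let $G_i,\lambda_i,\delta_i$ refer to front $k$. For a non-negative convex $W$,
\[
D_{W^2}(q,p)=(W(q)-W(p))^2+2W(p)D_W(q,p)\ge(W(q)-W(p))^2 .
\]
Hence, $D_{G_i}(q,p)\ge w_B^2/(2n_{k,i})$. The average of squares in $G_i$ is at least the one in $G_{i-1}$, so $G_i(q)-G_{i-1}(q)\ge\nu_B/2$. Apply \eqref{eq:amgm} with $\lambda=\lambda_i/N_i$ and $z=\nu_B+2^{-i}$. Since $N_iz\ge n_{k,i}$,
\[
c_{\min B}\,w_B\le\delta_i(\nu_B+2^{-i})+\frac{\lambda_iw_B^2}{2n_{k,i}}\le2\delta_i\big(G_i(q)-G_{i-1}(q)+2^{-i}\big)+\lambda_iD_{G_i}(q,p).
\]
By \eqref{eq:front}, the inner sum in \eqref{eq:layers} is at most $2X_k$, as required.

\emph{The certificate.} Fix $k\ge1$ and let $v_i=A_k(i-1)$, so that $x_{t,i}=a_{t,s_i}$ with $s_i=2^{v_i-1}$. Since $v_1=1$ and $v_{i+1}\ge2v_i$, we have $2^i\le2v_i$ and $N_i\le4v_i^2$. Therefore,
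\[
N_1+\dots+N_i\le\tfrac{16}3v_i^2\le12\cdot2^{v_i-1}.
\]
Lemma \ref{lem:front} gives $F_{t,1}^{(k)}\le96\,\Gamma([1,t])$. Thus, Lemma \ref{lem:md} applies with
\[
Z_t=88F_{t,1}^{(0)}+8\sum_{k=1}^{\alpha(M)}F_{t,1}^{(k)}\le\big(1408+768\,\alpha(M)\big)\Gamma([1,t]).\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:universal}}
We use the standard bound for projected gradient descent on $[0,1]$ \cite{zinkevich}. For positive non-increasing step sizes $\eta_t$, gradients $g_t$, any interval $I$ and any $\theta\in[0,1]$,
\begin{equation}\label{eq:ogd}
\sum_{t\in I}g_t(\theta_t-\theta)\le\frac1{2\eta_{\max I}}+\frac12\sum_{t\in I}\eta_tg_t^2 .
\end{equation}
All our mixers have $|g_t|\le2a_{t,1}$.

\subsection{Proof of Lemma \ref{lem:track}}
\begin{proof}
\emph{Epochs.} The value of $H_t$ at least doubles from one closing round to the next. A closing round $t$ has regret at most $2a_{t,1}\le2H_t$, so these rounds cost at most $4H_T$ in total. Likewise, the values $h$ of all epochs sum to at most $4H_T$. The other rounds of an epoch with $h=0$ have zero regret. Remove all these rounds, and split the rest at the boundaries of the epochs and the segments. We call the resulting intervals \emph{pieces}.

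\emph{One copy per piece.} Let a piece $I$ start in round $\tau$ of its epoch. Let $d(I)$ be the largest $d\in\{0,\ldots,\lfloor\log_2\tau\rfloor\}$ with $h_d\ge\cB(I)$, or $0$ if there is none. Put $\sigma(I)=h_{d(I)}$. Either $d(I)=\lfloor\log_2\tau\rfloor$ or $h_{d(I)+1}<\cB(I)$, so
\begin{equation}\label{eq:sigma}
\sigma(I)\le4\cB(I)+4h/\tau^2 .
\end{equation}
We claim that $L(I)\le\sigma(I)$, and that copy $d(I)$ has regret at most $8\sigma(I)$ on $I$. If $d(I)=0$, this holds because $H_t\le h$ on $I$. If $d=d(I)\ge1$, then $L(I)\le\cB(I)\le h_d$. A completed run of copy $d$ has $\cB>h_d$, so $I$ contains no such run and meets at most two runs. In each of them, the round that triggers the restart costs at most $2L(I)$ if it lies in $I$. The remaining rounds in $I$ cost at most $2h_d$, by the certificate. This proves the claim.

\emph{Mixers.} On a piece $I$, we have
\[
l^\top(z^0-w^{d(I)})=\sum_{d<d(I)}l^\top(z^d-z^{d+1})+l^\top(z^{d(I)}-w^{d(I)}).
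\]
Fix an epoch and a mixer $d$. Apply \eqref{eq:ogd} with $\theta=1$ on each piece with $d(I)=d$. Apply it with $\theta=0$ on each maximal union of consecutive pieces with $d(I)>d$. The first piece of the epoch has $d(I)=0$, so each such union directly follows a piece with $d(I)\le d$. Hence, mixer $d$ costs at most
\[
h_d\,\big|\{I:d(I)\le d\}\big|+\frac2{h_d}\sum_{I:\,d(I)\ge d}\sigma(I)^2 .
\]
Summed over $d$, this is at most $(\frac43+\frac83)\sum_I\sigma(I)$. So far, we have $R(\cI)\le4H_T+12\sum_I\sigma(I)$.

\emph{Summation.} The first piece of an epoch has $\sigma(I)=h$. Every other piece starts where its segment starts, so each segment has at most one of these. By \eqref{eq:sigma}, the monotonicity of $\cB$, and $1+4\sum_{\tau\ge2}\tau^{-2}<4$, we get $\sum_I\sigma(I)\le4\cB(\cI)+16H_T$. Finally, $H_T\le2\cB([1,T])\le2\cB(\cI)$. Thus, $R(\cI)\le48\cB(\cI)+196H_T\le440\cB(\cI)$.
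\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
\begin{proof}
Let $S=\lfloor1+P_T\rfloor>P_T$. Take a Markov chain of experts $m_t\sim p_t^*$ in which consecutive terms are maximally coupled. Its number $N$ of switches has mean $P_T$, and the expected regret against it is $R_T$. Divide its $N+1$ segments into at most $1+N/S$ groups of at most $S$ consecutive segments. Extending the end segments of a group yields a segmentation of $[1,T]$, so the sum of $\cB$ over the group is at most $\cB_S$. Therefore, $R_T\le(1+P_T/S)\cB_S\le2\cB_S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Theorems \ref{thm:level} and \ref{thm:nested} and Lemma \ref{lem:track}, the sequences $v_t$ and $v_t'$ have switching regrets at most $440\cdot436\,\Gb(\cI)$ and $440\cdot2176\,\alpha(M)\Gamma(\cI)$, respectively. Apply \eqref{eq:ogd} to the last mixer, from its first non-zero gradient on. The total loss of UPT exceeds that of either sequence by at most
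\[
\tfrac32\Big(\sum_{t\le T}g_t^2\Big)^{1/2}\le3L([1,T])\le3\Gamma(\cI).
\]
This proves the bound on $R(\cI)$ with the constant $10^6$. Applying Lemma \ref{lem:path} to each of its two terms proves the bound on $R_T$ with $C=2\cdot10^6$.
\end{proof}

\end{document}
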